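# Every Support in a Dictionary with Small Restricted Isometry Constant Carries Signals That Survive Pruning by Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DRMP variant of matching pursuit prunes its estimate by keeping the $k$ atoms with the largest inner products. This step can discard an atom of an exactly $k$-sparse signal, even when the restricted isometry constant $\delta_{2k}$ is very small. We ask whether it can do so for every signal on a given support, and prove that it cannot when $\delta_{2k}<1/81$.

For every real dictionary with $\delta_{2k}<1$, every support of size $k$ and all magnitudes, some choice of signs makes each inner product differ from its coefficient by at most $80\delta_{2k}$ times the largest magnitude. The constant depends neither on $k$ nor on the number of atoms. For large $\lambda$, a random sign vector reaches this bound, with $\lambda$ in place of 80, after an expected fraction $\exp(-\lambda^2/4+O(\lambda))$ of its signs is flipped. The exponent $1/4$ is optimal in the worst case. For a sufficiently well-conditioned loss, DRMP converges linearly to the noise level on suitably signed signals whose dynamic range is at most $1/(320\delta_{4k})$.

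The main tool is an extension of the Komlós theorem. We prove that the signs exist, but do not give an efficient way to find them.

*Keywords:* Matching pursuit, Restricted isometry, Thresholding, Irrepresentable condition, Discrepancy

## 1. Introduction

In compressed sampling, a signal that is sparse in a dictionary $D$ is recovered from few measurements. A common formulation is

$$\min_x \ell(x)\quad\text{subject to } x \text{ being a combination of at most } k \text{ atoms of } D, \tag{1}$$

where $\ell$ is a smooth loss such as $\|y-Ax\|_2^2$.

Greedy methods for (1) include CoSaMP [2] and gradient matching pursuit [3]. The latter searches twice per iteration for the set of atoms that captures the most energy of a given vector. Tran, Nguyen and Nguyen [1] proposed to replace both searches by a ranking of inner products when $D$ has the restricted isometry property (RIP). They call the result DRMP.

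For the search applied to the gradient, this replacement loses only a constant factor [4]. For the search that prunes the estimate, it has a more serious effect: the true signal need not be a fixed point of the algorithm. This leads to our question.

> *Can a RIP dictionary have a support on which pruning by inner products fails for every signal?*

We show that it cannot, once the RIP constant is below an absolute threshold. Moreover, the magnitudes can be prescribed within a range, and it is enough to choose the signs. Finding such signs is a discrepancy problem with arbitrarily many constraints. We solve it by extending the recent proof of the Komlós conjecture [10, 11].

## 2. Matching pursuit with inner products

Let $D=[d_1,\dots,d_p]$ be a real matrix, let $G=D^\top D$, and let $1\le k<p$. The constant $\delta_s$ is the least number such that

$$(1-\delta_s)\|\alpha\|_2^2\le\|D\alpha\|_2^2\le(1+\delta_s)\|\alpha\|_2^2$$

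for all $s$-sparse $\alpha$. Consequently, in spectral norm,

$$\|(G-I)_{S,T}\|\le\delta_s\qquad\text{whenever } |S\cup T|\le s. \tag{2}$$

We write $P_\Lambda$ for the orthogonal projection onto the span of the atoms indexed by $\Lambda$.

**Algorithm DRMP** (for $p\ge2k$, with ties broken arbitrarily).

Start from $\Lambda=\varnothing$ and $x^0=0$, and repeat:

- **Identify:** $\Gamma$ indexes the $2k$ largest values of $|\langle\nabla\ell(x^t),d_i\rangle|$.
- **Combine:** $\hat\Gamma=\Gamma\cup\Lambda$.
- **Estimate:** $b$ minimizes $\ell$ over the span of the atoms in $\hat\Gamma$.
- **Remove:** $\Lambda$ indexes the $k$ largest values of $|\langle b,d_i\rangle|$.
- **Update:** $x^{t+1}=P_\Lambda b$.

The listing in [1] repeats the exact searches of [3]. We follow the accompanying text, which replaces them by inner products.

Let $x=D\alpha$, where $\alpha$ has support $T$ and $|T|=k$. Write $\alpha_i=\sigma_ia_i$ with signs $\sigma_i$ and magnitudes $a_i>0$. The *dynamic range* is $a_{\max}/a_{\min}$. We call $x$ *retained* if

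$$\min_{i\in T}|\langle x,d_i\rangle|>\max_{j\notin T}|\langle x,d_j\rangle|, \tag{3}$$

and *rejected* if the opposite strict inequality holds. The Remove and Update steps fix a retained signal and move a rejected one. Condition (3) also governs one-step thresholding and marginal regression [5, 6].

Since $D^\top x=G\alpha$, the signal is retained whenever $\|G\alpha-\alpha\|_\infty<a_{\min}/2$. Earlier methods bound $\|G\alpha-\alpha\|_\infty/(\delta_{2k}a_{\max})$ as follows.

| Signs | Bound | Method |
|---|---|---|
| Arbitrary | $\sqrt k$ | Cauchy–Schwarz |
| Random | $O(\sqrt{\log p})$ | Concentration and a union bound, as in [5] |
| Chosen | $O(\sqrt{p/k})$ | The Komlós theorem [10], applied to the columns of $G-I$ |

A related requirement is the *irrepresentable condition* $\|G_{T^c,T}G_{T,T}^{-1}\sigma\|_\infty<1$, which governs sign recovery by the Lasso [7, 8]. Van de Geer and Bühlmann [9] showed that small RIP constants imply a weak form of it, in which the support may be enlarged to $2k$ atoms. We keep the support and change the signs. We know of no earlier bound of this kind that is independent of both $k$ and $p$.

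## 3. Signals that the algorithm retains

In Theorems 1 and 2, $\delta\in(0,1)$ is any upper bound for $\delta_{2k}$.

**Theorem 1.** *For every set $T$ of $k$ indices and all magnitudes $(a_i)_{i\in T}$, there are signs such that*

$$\|G\alpha-\alpha\|_\infty\le80\,\delta\,a_{\max}. \tag{4}$$

*There are also signs such that*

$$\|G_{T^c,T}G_{T,T}^{-1}\sigma\|_\infty\le\frac{80\,\delta}{1-\delta}. \tag{5}$$

*In particular, the signal in (4) is retained if $\delta a_{\max}/a_{\min}<1/160$. If $\delta<1/81$, every support of size $k$ satisfies the irrepresentable condition for some signs and carries a retained signal.*

The next theorem measures how far random signs are from good ones. Distances between sign vectors are Hamming distances. Put

$$\eta(\lambda)=21\,\lambda\, e^{-(\lambda-80)^2/4}.$$

**Theorem 2.**

*(a) Let $\lambda\ge84$. A uniformly random sign vector is at expected distance at most $\eta(\lambda)k$ from the set of sign vectors that satisfy (4) with $\lambda$ in place of 80. If $\eta(\lambda)\le1/2$, this set has at least $2^{(1-H_2(\eta(\lambda)))k}$ elements, where $H_2$ is the binary entropy. The same statements hold for (5).*

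*(b) Fix a sufficiently large $\lambda$ and any $\delta\in(0,1)$. As $k\to\infty$, there are dictionaries of unit atoms with $\delta_{2k}\le\delta$, and supports $T$, with the following properties. For $a_i=1$, the left sides of (4) and (5) coincide. All but a fraction $o(1)$ of the sign vectors are at distance more than $k\,e^{-\lambda^2/4-3\lambda}$ from every sign vector for which this common value is at most $\lambda\delta$.*

Take $\lambda=1/\delta-2$ in (a) and $\lambda=1/\delta$ in (b). For small $\delta$, the worst-case expected fraction of signs that must be flipped to obtain the irrepresentable condition is then

$$\exp\Big(-\frac1{4\delta^2}+O\Big(\frac1\delta\Big)\Big).$$

Part (b) also shows that drawing the signs at random cannot prove Theorem 1.

We now return to the algorithm. Assume that $\ell$ is differentiable and that, for some $0<\rho^-\le\rho^+$,

$$\rho^-\|x'-x\|_2^2\le\ell(x')-\ell(x)-\langle\nabla\ell(x),x'-x\rangle\le\rho^+\|x'-x\|_2^2 \tag{6}$$

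whenever $x$ and $x'$ lie in the span of a common set of at most $4k$ atoms. As in [1], put $\epsilon(\hat x)=\max_i|\langle\nabla\ell(\hat x),d_i\rangle|$.

**Theorem 3.** *Assume (6) and $\delta=\delta_{4k}\le1/320$. Put $\kappa=\frac{(1+\delta)\rho^+}{(1-\delta)\rho^-}$. Let $\hat x=D\alpha$, where $\alpha$ has a support $T$ of size $k$.*

*(a) If $\|G\alpha-\alpha\|_\infty\le a_{\min}/4$, then*

$$\|x^{t+1}-\hat x\|_2\le3(\kappa-1)\|x^t-\hat x\|_2+\frac{8\sqrt k}{\rho^-}\,\epsilon(\hat x). \tag{7}$$

*This recursion contracts when $\kappa<4/3$. For every support and all magnitudes with $\delta a_{\max}/a_{\min}\le1/320$, some signs satisfy the hypothesis, and these signs do not depend on $\ell$.*

*(b) If $\hat x$ is rejected and $\epsilon(\hat x)=0$, then $x^t$ does not converge to $\hat x$. For $k\ge2$, the support $T$ carries a rejected signal unless its atoms are orthogonal to all the other atoms.*

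The theorem in [1] states a recursion of the form (7) with no condition on the signal. Part (b), with $\ell(x)=\|x-\hat x\|_2^2$, shows that some condition is needed. Display (5) of [1] uses $\|b-x^{t+1}\|_2\le\|b-\hat x\|_2$, which holds for the exact search but can fail for inner products.

The hypotheses of Theorem 1 are needed up to constants. For a matrix $B$ with $k$ columns and $\|B\|\le1$, let $D$ be the positive square root of

$$G=\begin{pmatrix}I_k&\delta B^\top\\ \delta B&I\end{pmatrix},\qquad T=\{1,\dots,k\}. \tag{8}$$

The atoms are unit vectors, and every RIP constant is at most $\delta$. The inner products of $D\alpha$ with the atoms are $\alpha_T$ on $T$ and $\delta B\alpha_T$ off $T$. Let $k\ge2$.

- If $B=(1,0,\dots,0)$ and $a_1>a_{\min}/\delta$, the signal is rejected for every choice of signs.
- If $B$ has the two rows $(1,\pm1,0,\dots,0)/\sqrt2$, then $\|\delta B\alpha_T\|_\infty\ge\sqrt2\,\delta a_{\min}$. For $\delta\ge1/\sqrt2$, no signal on $T$ is retained.

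## 4. Proof of the theorems

For a matrix $B$, denote its rows by $B_j$. Let $\|B\|_{(k)}$ be the largest spectral norm of a submatrix made of at most $k$ rows.

**Lemma 1.** *Let $B$ be a real matrix with $m$ columns and any number of rows. Let $\tau\ge0$ and $\beta>0$. Suppose that, for every $v\in[-1,1]^m$ and every column $i$,*

$$\sum_{j:\ |\langle B_j,v\rangle|>\tau}B_{ji}^2\le\beta^2. \tag{9}$$

*Then $\|B\sigma\|_\infty\le40(\tau+\beta)$ for some $\sigma\in\{\pm1\}^m$. In particular, if $m\le k$ and $\|B\|_{(k)}\le1$, then $\|B\sigma\|_\infty\le80$ for some $\sigma$.*

The Komlós theorem bounds the sum in (9) over all rows, and is recovered by taking $\tau=0$. Lemma 1 counts only the rows that a single vector violates simultaneously. The full columns may be arbitrarily long.

**Lemma 2.** *Let $B$ have $k$ columns, with $\|B\|_{(k)}\le1$, and let $\lambda\ge84$. A uniformly random sign vector is at expected distance at most $\eta(\lambda)k$ from the set $\{\sigma:\|B\sigma\|_\infty\le\lambda\}$.*

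We first deduce the theorems and then prove the lemmas.

### Proof of Theorems 1 and 2(a)

By (2) and $\|G_{T,T}^{-1}\|\le1/(1-\delta)$, both matrices

$$\frac1{\delta a_{\max}}(G-I)_{\{1,\dots,p\},T}\,\mathrm{diag}(a),\qquad\frac{1-\delta}{\delta}\,G_{T^c,T}G_{T,T}^{-1}$$

have $\|\cdot\|_{(k)}\le1$. Lemma 1 gives (4) and (5), and Lemma 2 gives the distance bounds.

If $\delta<1/81$, the right side of (5) is less than 1. The signal $D_TG_{T,T}^{-1}\sigma$ has inner products $\sigma_i$ with the atoms of $T$, so it satisfies (3). A small perturbation makes all $k$ coefficients nonzero and preserves (3).

For the count, let $\sigma$ be uniform and let $\sigma'$ be a nearest good sign vector. The vector $\sigma$ is determined by $\sigma'$ and the set of flipped coordinates. By subadditivity and concavity, this set has entropy at most $kH_2(\eta(\lambda))$ bits. Hence $\sigma'$ has entropy at least $k-kH_2(\eta(\lambda))$ bits, which gives the count. ∎

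### Proof of Theorem 2(b)

Let $N=\lceil k/\lambda^2\rceil$, and let $W$ be an $N\times k$ matrix of independent centred Gaussian entries with variance $1/k$. With probability $1-o(1)$ we have $\|W\|\le1+\sqrt{N/k}+o(1)\le1+2/\lambda$ [15]. Put $B=W/(1+2/\lambda)$. Call $\sigma'$ *good* if $\|B\sigma'\|_\infty\le\lambda$, that is, if $\|W\sigma'\|_\infty\le\lambda+2$.

Fix $\sigma$ and put $\theta=e^{-\lambda^2/4-3\lambda}$. The entries of $W\sigma$ are independent standard Gaussians. Let $q$ be the probability that one of them exceeds $\lambda+4$ in absolute value. With probability $1-o(1)$, at least $qN/2$ of them do so. Condition on such a value of $W\sigma$.

A vector $\sigma'$ at distance $\theta'k\le\theta k$ from $\sigma$ can be written as

$$\sigma'=(1-2\theta')\sigma+\zeta,\qquad\zeta\perp\sigma,\qquad\|\zeta\|_2^2\le4\theta k.$$

Thus $W\zeta$ is independent of $W\sigma$ and has independent entries of variance at most $4\theta$.

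For large $\lambda$ we have $(1-2\theta)(\lambda+4)\ge\lambda+3$. So $\sigma'$ can be good only if $W\zeta$ moves each of the large entries towards zero by at least 1. Each such event has probability at most $e^{-1/(8\theta)}$. There are at most $(e/\theta)^{\theta k}$ choices of $\sigma'$, so the probability that one of them is good is at most

$$\exp\Big(k\Big[\theta\ln\frac e\theta-\frac{q}{16\lambda^2\theta}\Big]\Big).$$

For large $\lambda$ we have $q\ge e^{-\lambda^2/2-5\lambda}=e^\lambda\theta^2$, and the bracket is negative.

Averaging over $\sigma$, we obtain a matrix $B$ with $\|B\|\le1$ for which all but a fraction $o(1)$ of the sign vectors are more than $\theta k$ away from every good one. In the dictionary (8), the left sides of (4) and (5) both equal $\delta\|B\sigma\|_\infty$. ∎

### Proof of Theorem 3

The Identify and Estimate steps are treated as in the usual analysis of CoSaMP [2, 16].

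Put $f(\xi)=\ell(D\xi)$. On every set $S$ of at most $4k$ coordinates, $f$ is $\mu$-strongly convex and $L$-smooth, with $\mu=2(1-\delta)\rho^-$ and $L=2(1+\delta)\rho^+$. A gradient step of length $\gamma=2/(L+\mu)$ on these coordinates is therefore Lipschitz with constant $\omega=(L-\mu)/(L+\mu)$. If $S\supseteq T$ and $\xi$ is supported in $S$, it follows that

$$\big\|(\xi-\alpha-\gamma\nabla f(\xi))_S\big\|_2\le\omega\|\xi-\alpha\|_2+\nu,\qquad\nu=2\gamma\sqrt k\,\epsilon(\hat x). \tag{10}$$

*Identify.* Write $x^t=D\alpha^t$, with $\alpha^t$ supported in the current set $\Lambda$. Put $R=T\cup\Lambda$, $h=\alpha^t-\alpha$ and $g=\gamma\nabla f(\alpha^t)$. Since $|R|\le|\Gamma|$, the choice of $\Gamma$ gives $\|g_{R\setminus\Gamma}\|_2\le\|g_{\Gamma\setminus R}\|_2$. Also, $h$ vanishes outside $R$. By (10),

$$\|\alpha_{T\setminus\hat\Gamma}\|_2\le\|h_{R\setminus\Gamma}\|_2\le\|(h-g)_{R\setminus\Gamma}\|_2+\|(h-g)_{\Gamma\setminus R}\|_2\le\sqrt2\,(\omega\|h\|_2+\nu).$$

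*Estimate.* Write $b=D\xi$, with $\xi$ supported in $\hat\Gamma$. The gradient $\nabla f(\xi)$ vanishes on $\hat\Gamma$, so (10) gives

$$\|\xi-\alpha\|_2\le\omega\|\xi-\alpha\|_2+\nu+\|\alpha_{T\setminus\hat\Gamma}\|_2.$$

We have $\omega/(1-\omega)=(\kappa-1)/2$ and $\nu/(1-\omega)=2\sqrt k\,\epsilon(\hat x)/\mu$. Using RIP and $\delta\le1/320$, we obtain

$$\|b-\hat x\|_2\le0.71(\kappa-1)\|x^t-\hat x\|_2+2.43\,\frac{\sqrt k\,\epsilon(\hat x)}{\rho^-}. \tag{11}$$

So far no assumption on $\hat x$ has been used.

*Remove.* Assume the hypothesis of (a). Let $\Lambda$ now denote the new set, and put $z=D^\top(b-\hat x)$. Pair each $i\in T\setminus\Lambda$ with a distinct $j\in\Lambda\setminus T$. Then

$$|\alpha_i|-\tfrac14a_{\min}-|z_i|\le|\langle b,d_i\rangle|\le|\langle b,d_j\rangle|\le\tfrac14a_{\min}+|z_j|,$$

so $|\alpha_i|\le2(|z_i|+|z_j|)$. Squaring, summing and using RIP gives $\|\alpha_{T\setminus\Lambda}\|_2^2\le8(1+\delta)\|b-\hat x\|_2^2$. Therefore

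$$\|x^{t+1}-\hat x\|_2^2=\|P_\Lambda(b-\hat x)\|_2^2+\|(I-P_\Lambda)\hat x\|_2^2\le\big(1+8(1+\delta)^2\big)\|b-\hat x\|_2^2.$$

The factor is less than $3.01^2$, and (7) follows from (11). The required signs exist by (4).

For (b), suppose that $x^t\to\hat x$. Then $b\to\hat x$ by (11). Since $\hat x$ is rejected, eventually $\Lambda\ne T$. In that case RIP gives $\|x^{t+1}-\hat x\|_2\ge\sqrt{1-\delta}\,a_{\min}$, a contradiction.

Finally, let $j\notin T$ be such that $d_j$ is not orthogonal to the span of $D_T$. In that span, consider the basis dual to $D_T$. One of its vectors has a nonzero inner product with $d_j$, and it is orthogonal to $k-1\ge1$ atoms of $T$. A small perturbation of this vector has support $T$ and is rejected. ∎

### Two auxiliary propositions

The first proposition is Lemma 1.4 of Karingula and Lovett [11], stated for densities. We include their argument for completeness. Below, $e_i$ denotes the $i$th coordinate vector.

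**Proposition 1.** *Let $Q$ be a Borel probability density on $\mathbb R^m\times\{0,1\}^s$, where $s\ge0$. Suppose that $\Omega=\{Q>0\}$ is bounded, and let $\bar Q\in\mathbb R^{m+s}$ be the mean. Let $r\le m$, and assume that $\|Q(\cdot+6e_i)-Q\|_1\le2/3$ for $i\le r$. Then $\bar Q+\sum_{i\le r}\sigma_ie_i\in\operatorname{conv}\Omega$ for some signs.*

*Proof.* We use induction on $r$, for all $s$ at once. For $r=0$, the mean lies in the convex hull. For $r\ge1$, add a binary coordinate by setting

$$Q'(z,0)=\tfrac12\max_\pm Q(z\pm3e_r),\qquad Q'(z,1)=\tfrac12\min_\pm Q(z\pm3e_r).$$

This is a probability density with mean $(\bar Q,\theta)$, where

$$\theta=\tfrac12\Big(1-\tfrac12\|Q(\cdot+6e_r)-Q\|_1\Big)\ge\tfrac13.$$

Sorting two numbers is a contraction in $\ell_1$, so $Q'$ satisfies the hypothesis for $i<r$. By induction there are signs such that, with $y=\bar Q+\sum_{i<r}\sigma_ie_i$, the point $(y,\theta)$ is a convex combination $\sum_lw_l(z_l,u_l)$ of points where $Q'>0$.

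If $u_l=0$, choose $c_l=\pm3$ with $z_l+c_le_r\in\Omega$. These terms have total weight $1-\theta$, so $A=\sum_{u_l=0}w_lc_l$ satisfies $|A|\le2$. Choose the sign $\sigma_r$ with $|\sigma_r-A|\le1$.

If $u_l=1$, both points $z_l\pm3e_r$ lie in $\Omega$. For these terms take $c_l=(\sigma_r-A)/\theta\in[-3,3]$. Then

$$y+\sigma_re_r=\sum_lw_l(z_l+c_le_r)\in\operatorname{conv}\Omega.\qquad∎$$

Smirnov and Vershynin [12] used a product of squared cosines as a nearly shift-invariant density, and Guo, Fang and Lu [10] built on this choice. We give each factor a flat top and allow the factors to depend on arbitrary linear forms. The point of the next estimate is that a factor contributes only where it is not flat.

**Proposition 2.** *Let finitely many nonzero vectors $b_j$ span $\mathbb R^m$. Let $\tau_j\ge0$ and $w_j>0$, and define*

$$\chi_j(t)=\cos\Big(\frac{\pi(|t|-\tau_j)_+}{2w_j}\Big)\quad\text{for }|t|<\tau_j+w_j,$$

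*with $\chi_j(t)=0$ otherwise. Put $F(v)=\prod_j\chi_j(\langle b_j,v\rangle)$ and $Q=F^2/\int F^2$. Then, for every $u\in\mathbb R^m$,*

$$\Big(\int|\partial_uQ|\Big)^2\le\pi^2\int\sum_{j:\ |\langle b_j,v\rangle|>\tau_j}\frac{\langle b_j,u\rangle^2}{w_j^2}\;Q(v)\,dv. \tag{12}$$

*Proof.* The function $F$ is Lipschitz, and $\{F>0\}$ is a bounded open convex set. On this set, write $V=-\ln F=\sum_j\psi_j(\langle b_j,v\rangle)$, where $\psi_j=-\ln\chi_j$. Each $\psi_j$ is convex and continuously differentiable. Its second derivative is $0$ for $|t|<\tau_j$, and is $(\pi/2w_j)^2\chi_j^{-2}$ for $\tau_j<|t|<\tau_j+w_j$.

Along a line parallel to $u$ we have $F^2V'=-FF'$ and $(F^2V')'=F^2V''-2(F')^2$. The product $FF'$ tends to zero at both ends of the interval on which $F>0$. Integrating over all such lines gives

$$2\int(\partial_uF)^2=\sum_j\langle b_j,u\rangle^2\int F^2\,\psi_j''(\langle b_j,v\rangle)\,dv. \tag{13}$$

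Let $M_j$ be the density of the image of the measure $\prod_{l\ne j}\chi_l(\langle b_l,v\rangle)^2\,dv$ under the map $v\mapsto\langle b_j,v\rangle$. It is finite because the vectors span, and it is even. It is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [17]. Hence $M_j$ is nonincreasing on $[0,\infty)$.

On $I_j=[\tau_j,\tau_j+w_j]$, the function $\chi_j^2$ is also nonincreasing, and its average is $1/2$. Chebyshev's integral inequality gives $\int_{I_j}M_j\le2\int_{I_j}\chi_j^2M_j$. Therefore

$$\int F^2\psi_j''(\langle b_j,v\rangle)\,dv=\frac{\pi^2}{2w_j^2}\int_{I_j}M_j\le\frac{\pi^2}{2w_j^2}\int_{|\langle b_j,v\rangle|>\tau_j}F^2\,dv.$$

By Cauchy–Schwarz, $(\int|\partial_uQ|)^2\le4\int(\partial_uF)^2/\int F^2$. Combining this with (13) and the last display proves (12). ∎

### Proof of Lemma 1

Apply Proposition 2 to two families of vectors together:

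- the coordinate vectors, with $(\tau_j,w_j)=(0,40)$;
- the nonzero rows of $B$, with $(\tau_j,w_j)=(40\tau,40\beta)$.

The density $Q$ is even, and it is positive exactly on the convex set

$$\Omega=\{v:\ \|v\|_\infty<40,\ \|Bv\|_\infty<40(\tau+\beta)\}.$$

For $v\in\Omega$, hypothesis (9) applies to $v/40$. With $u=e_i$, the sum in (12) is thus at most $2/40^2$ at every point of $\Omega$. Hence

$$\|Q(\cdot+6e_i)-Q\|_1\le6\int|\partial_{e_i}Q|\le\frac{6\sqrt2\,\pi}{40}<\frac23.$$

Since $\bar Q=0$, Proposition 1 gives a sign vector in $\Omega$.

Now suppose that $m\le k$ and $\|B\|_{(k)}\le1$, and let $v\in[-1,1]^m$. Fewer than $k$ rows satisfy $|\langle B_j,v\rangle|>1$. Otherwise $k$ of them would map $v$ to a vector of squared norm greater than $k\ge\|v\|_2^2$. So (9) holds with $\tau=\beta=1$. ∎

*Remark.* Corollary 2.3 of [10] implies the following. Suppose a bounded, open, symmetric convex set supports a probability density with $\int|\partial_uQ|\le\|u\|_2/3$ for all $u$. Then any unit vectors have a signed sum in that set. When $m\le k$ and $\|B\|_{(k)}\le1$, the sum in (12) is controlled in every direction $u$, so the construction above meets this hypothesis with $3\sqrt2\,\pi$ in place of 40. Using this cited result, the constants 80 and $1/81$ in Theorem 1 improve to 27 and $1/28$.

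### Proof of Lemma 2

We use the pigeonhole method of Spencer [13] in its entropy form, and complete the resulting partial signing with Lemma 1. Related counts in the Komlós setting appear in [14].

Put $s=\lambda-80\ge4$ and $r_j=\|B_j\|_2\le1$. Call row $j$ *long* if $r_j^2\ge2/k$.

*Step 1: counting long rows.* Let $g$ be a standard Gaussian vector in $\mathbb R^k$. As in the proof of Lemma 1, fewer than $k$ rows satisfy $k\langle B_j,g\rangle^2>\|g\|_2^2$.

For a long row, write $g=g_1B_j/r_j+g_\perp$. The inequality holds if $|g_1|>2/r_j$ and $\|g_\perp\|_2^2\le2k$, because then

$$(kr_j^2-1)g_1^2\ge\tfrac12kr_j^2g_1^2>2k.$$

These two events are independent. The second has probability at least $1/2$, and $\Pr(|g_1|>t)\ge e^{-t^2}$ for $t\ge2$. Taking expectations gives

$$\sum_{j\text{ long}}e^{-4/r_j^2}\le2k. \tag{14}$$

*Step 2: entropy.* Let $\sigma$ be uniform, and let $Y_j$ be an integer nearest to $\langle B_j,\sigma\rangle/2s$, with ties broken towards zero. If the row is not long, then $|\langle B_j,\sigma\rangle|<\sqrt2$ and $Y_j=0$.

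For a long row, put $z=s^2/r_j^2\ge16$. Hoeffding's inequality gives

$$\mathbb E|Y_j|\le\sum_{n\ge1}2e^{-(2n-1)^2z/2}\le\nu,\qquad\nu=3e^{-z/2}.$$

Compare the law of $Y_j$ with the law on $\mathbb Z$ proportional to $\nu^{|n|}$. Gibbs' inequality bounds the entropy, in natural units, by

$$H(Y_j)\le\ln\frac{1+\nu}{1-\nu}+\nu\ln\frac1\nu\le2ze^{-z/2}\le2s^2e^{4-s^2/2}\,e^{-4/r_j^2}.$$

The last step holds because $x\mapsto xe^{-(s^2/2-4)x}$ decreases for $x\ge1$. By subadditivity and (14),

$$H(Y)\le4e^4\,k\,s^2e^{-s^2/2}. \tag{15}$$

*Step 3: repair.* We use Marton's inequality [18]. It states that a law on $\{\pm1\}^k$ with relative entropy $K$ from the uniform law can be coupled with the uniform law at expected distance at most $\sqrt{kK/2}$.

The law of $\sigma$ given $Y=y$ has relative entropy $-\ln\Pr(Y=y)$, and the average of this quantity is $H(Y)$. Couple two copies $\sigma,\sigma^*$ of this conditional law with $U$ and $-U$ respectively, where $U$ is uniform. Then $\sigma$ and $\sigma^*$ have the same value of $Y$. By Jensen's inequality and (15), the set $J=\{i:\sigma_i=\sigma_i^*\}$ satisfies

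$$\mathbb E|J|\le\sqrt{2kH(Y)}\le21\,k\,s\,e^{-s^2/4}\le\eta(\lambda)k.$$

The vector $(\sigma-\sigma^*)/2$ equals $\sigma$ outside $J$ and vanishes on $J$. Since the two values of $Y$ agree, $\|B(\sigma-\sigma^*)/2\|_\infty\le s$. Fill in the coordinates of $J$ by applying Lemma 1 to those columns. The result is a sign vector $\sigma'$ with $\|B\sigma'\|_\infty\le s+80=\lambda$ that differs from $\sigma$ only on $J$. ∎

## 5. Conclusion

For $k\ge2$, pruning by inner products rejects some signals on every support of size $k$ that is not orthogonal to the rest of a RIP dictionary. When $\delta_{2k}<1/81$, it also retains some signals on every such support. Suitable signs turn the Euclidean control given by RIP into control of every inner product, with no loss in $k$ or $p$. For a random sign vector, we determined the optimal worst-case exponent of the fraction of signs that must be changed. Under the hypotheses of Theorem 3, the resulting signals obey an error recursion of the kind proposed for DRMP.

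Two questions remain open. The first is the exact threshold on $\delta_{2k}$ below which every support carries a retained signal. It lies between $1/81$ (or $1/28$, using [10]) and $1/\sqrt2$. The second is whether the signs can be found in polynomial time.
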